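\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\hw}{\widehat{\boldsymbol w}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Too Many Folds: Edge Cross-Validation of a Two-Block Fit and the Limits of Transfer by Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu and Zhang (2025) transfer information between network layers by averaging predictions, with weights chosen by $K$-fold edge cross-validation. Their guarantees allow $K$ to be as large as the number of observed pairs. We show that $K$ must be restricted. Fit a symmetric two-block model by exact least squares to a dense Gaussian or Bernoulli network on $n$ nodes with a known constant mean. If $1\ll K\ll n$, cross-validation measures the overfitting correctly. If $K\gg n$, it detects a vanishing fraction of it and agrees with the training error to leading order. For symmetric noise, the overfitted model then receives weight tending to one against any $o(n)$ auxiliary predictions independent of the target, even if one of them is exact. We also treat general candidates with mean squared estimation error $\psi$ per pair. With boundedly many candidates per layer and edges missing completely at random, the oracle-risk condition of Qiu and Zhang can be replaced by $\xi_n\gg n^2\psi+n\sqrt{K\psi}$. When $n^2\psi\gg\log n$, the second term cannot be lowered. In particular, two of their theorems fail as stated for large $K$.
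\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Models for a network are usually compared by holding out node pairs. \citet{QZ} use this device for transfer learning. Their procedure, Transfer-MA, fits $M$ models in each of $R$ layers and averages the predictions. The weights minimize a $K$-fold cross-validation criterion on the target layer.

Their theory treats the fitting methods as black boxes. Each prediction need only lie within squared distance of order $n^2\psi$ of a pseudo-true value. They state that the weights concentrate on informative models (their Theorem 1). They also state that the risk is asymptotically equal to the oracle risk $\xi_n$ (their Theorem 3), provided that
\begin{equation}\label{C4}
\xi_n\gg RM\,|\log(\xi_n/n^2)|\,n^2\psi .
\end{equation}
This permits much smaller oracle risks than earlier work on model averaging. The number of folds enters only through a union bound, and their simulations find little dependence on it.

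A larger $K$ brings the training sets closer to the full sample. One might therefore hope that many folds would extend the guarantee to the scale of the estimation error itself, which is where transfer between similar layers pays off. We show that this can work only up to a point, and that beyond that point even \eqref{C4} is insufficient.

\subsection{Literature Review and Challenges}
Network cross-validation was developed by \citet{CL} and \citet{LLZ}, whose guarantees exclude underfitting. \citet{ZLFFY} use edge folds to average latent space models. \citet{DJ} compare numbers of folds empirically, and \citet{KK} compute leave-one-edge-out errors by belief propagation. \citet{VPSG} show that leave-one-out link prediction can favor an overfitted model. Their example uses the area under the ROC curve, a known partition and exactly prescribed edge counts. Here the loss is quadratic, the edges are independent, and the failure comes from estimating the partition.

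Outside networks, leave-one-out can select slightly too large a model \citep{Shao}, but it estimates risk accurately for convex procedures in high dimensions \citep{RZM,ZARM}. The closest negative results are those of \citet{KR} and \citet{NUW25,NUW26}. The latter authors analyze the majority rule, which chooses between two hypotheses and is unaffected by removing a small fold unless the vote is nearly tied. They also construct rules for which $K$ folds are no better than one. Our first theorem is a high-dimensional counterpart of the majority phenomenon, for a standard estimator with $2^{n-1}$ hypotheses.

The difficulty is that a block fit has many close competitors, obtained by relabeling a few nodes. \citet{BPS} and \citet{HSZ} show that the maximum cuts of a dense random graph agree outside about $\sqrt n$ nodes, and the latter show that this order is correct in expectation. Such a bound is exactly too weak for our purpose, since $\sqrt n$ unstable nodes would suffice to make leave-one-out correct. We must show that small relabelings account for a vanishing share of the expected instability. The optimal labeling is a Sherrington--Kirkpatrick ground state, and this picture agrees with the replica calculation of \citet{LMW}. Our proof uses no replica theory and covers binary edges.

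\subsection{Our Contributions and Overview}
We obtain three results. (1) For the exact two-block fit to a dense network with known constant mean, edge cross-validation has a phase transition at $K\asymp n$. (2) Above the transition, and for symmetric noise, Transfer-MA discards its auxiliary layers in favor of this overfitted model. (3) For general candidates, with $M$ bounded and pairs missing completely at random, $\xi_n\gg n^2\psi+n\sqrt{K\psi}$ can replace \eqref{C4}. Gaussian examples show that the new term is sharp when $n^2\psi\gg\log n$. For $K\le n$ these examples use only constrained maximum likelihood estimators.

Section \ref{meth} defines the procedures, Section \ref{theory} states the results, and Section \ref{disc} discusses their scope. All proofs are in the supplementary material that follows.

\section{Methods}\label{meth}
Let $\cG$ be the set of unordered pairs from $[n]$, and regard networks and predictions as vectors in $\mathbb R^{\cG}$. The target layer is $A=\E A+\epsilon$. Each pair is observed independently with a fixed probability $\pi\in(0,1]$. Write $\cG_1$ for the observed set and $N=|\cG_1|$.

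For a deterministic $2\le K\le\binom n2$, split $\cG_1$ uniformly at random into folds $B_1,\dots,B_K$ whose sizes $m_k$ differ by at most one. Then $m_k\le n^2/K$. Empty folds are allowed, so $K=\binom n2$ gives leave-one-edge-out. The observed set and the folds are independent of the edge values and of the auxiliary layers.

Let $F_{rm}$ be the prediction of candidate $m$ in layer $r$, with $r=1$ the target. A fit depends only on its training pairs, their values and independent randomization. The validation vector $\widetilde F_{1m}\in\mathbb R^{\cG_1}$ agrees on each $B_k$ with the fit to $\cG_1\setminus B_k$. For $r\ge2$, $\widetilde F_{rm}$ is the restriction of $F_{rm}$ to $\cG_1$. Transfer-MA chooses $\hw$ in the probability simplex to minimize $CV$, and is judged by $\cR$, where
\[
CV(\bw)=\sum_{e\in\cG_1}\Big(A_e-\sum_{r,m}w_{rm}\widetilde F_{rm,e}\Big)^2,\qquad
\cR(\bw)=\sum_{e\in\cG}\Big(\sum_{r,m}w_{rm}F_{rm,e}-\E A_e\Big)^2 .
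\]
Let $\cR_1(\bw)$ be the last sum restricted to $\cG_1$.

A \emph{labeling} is a vector $\tau\in\{\pm1\}^n$ up to a global sign. We identify it with the vector $\tau_{ij}=\tau_i\tau_j$ in $\mathbb R^{\cG}$. Given a known baseline $\mu$, the \emph{two-block fit} is $F=\mu+\widehat\lambda\sigma$, where
\begin{equation}\label{fit}
\sigma=\arg\max_\tau\sum_{e\in\cG_1}(A_e-\mu)\tau_e,\qquad
\widehat\lambda=\frac1N\sum_{e\in\cG_1}(A_e-\mu)\sigma_e .
\end{equation}
Ties are broken by a uniformly random ordering of the labelings, drawn once. This is the least squares fit over all $\mu+\lambda\tau$ with $\lambda\ge0$. For Gaussian edges, and for binary edges with $\mu=1/2$, it is the maximum likelihood fit of a one-dimensional latent space model with positions $\pm1$. For binary edges in general, $\sigma$ maximizes two-community modularity with an Erd\H os--R\'enyi null model.

\section{Theoretical Results}\label{theory}
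We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $a_n\asymp b_n$ when the ratio stays between positive constants. For random quantities, the latter is required with probability tending to one. The Euclidean norm is $\|\cdot\|$.

\subsection{Theoretical Properties for the Two-Block Fit}
We begin with a network that has no communities.
\begin{enumerate}[({A}1)]
\item $\E A_e=\mu$ for all $e$, and the errors are independent with a common law that does not depend on $n$. Either this law is symmetric, sub-Gaussian and nondegenerate, or $A_e\sim\text{Bernoulli}(\mu)$ with $0<\mu<1$.
\end{enumerate}
Let $D=N\widehat\lambda^2$ be the loss of $F$ on the observed pairs, and let $CV_0=\sum_{e\in\cG_1}\epsilon_e^2$ be the score of the true mean. The training error of $F$ is exactly $CV_0-D$. An accurate validation score would be close to $CV_0+D$. Let $CV_F$ be the $K$-fold score of the two-block fit.

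\begin{thm}\label{t1}
Under (A1), $D\asymp n$, and in probability
\[
\frac{CV_F-CV_0}{D}\longrightarrow
\begin{cases}+1,&\text{if } 1\ll K\ll n,\\ -1,&\text{if } K\gg n.\end{cases}
\]
\end{thm}

\begin{rem}
For $K\gg n$, cross-validation prefers two spurious communities to the truth with probability tending to one, and by the same margin as the training error does. Nevertheless $\E(CV_F-CV_0)>0$, because each held-out error is independent of its prediction. The expectation is supplied by a set of networks of vanishing probability. At the transition, a fold contains about one pair per node.
\end{rem}

The next theorem gives the consequence for transfer.

\begin{thm}\label{t2}
Assume (A1) with symmetric errors. Let the two-block fit be the only candidate from the target layer. Let the auxiliary layers supply any $L\ll n$ predictions that are independent of the target errors, the observed set, the folds and the tie-breaking order.
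\begin{enumerate}[(i)]
\item If $1\ll K\ll n$, then $\cR_1(\hw)\le(1+o_P(1))\min_{\bw}\cR_1(\bw)+o_P(n)$.
\item If $K\gg n$, then the weight of the two-block fit tends to one in probability, and $\cR(\hw)\ge(1-o_P(1))\|F-\E A\|^2\asymp n$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) resolves losses below the estimation error $D$, a scale that \eqref{C4} does not reach. Part (ii) shows that this improvement cannot extend to $K\gg n$. Transfer then brings no first-order gain, even if an auxiliary prediction equals $\E A$.
\end{rem}

\subsection{Theoretical Properties for General Candidates}
We now allow arbitrary means and fitting methods. Put $\delta_n^2=n^2\psi$.
\begin{enumerate}[({A}1)]\setcounter{enumi}{1}
\item The layers are independent, and the target errors are independent with uniformly bounded variances. Moreover, $\pi<1$ and $M$ is bounded.
\item There are deterministic vectors $F^*_{rm}$ and a constant $C$ such that, with probability tending to one, every full-sample or fold-deleted fit is within $C\delta_n$ of its $F^*_{rm}$. Moreover, $RM\ll\delta_n^2$.
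\end{enumerate}
Define $\cR^*(\bw)$ and $h(\bw)^2$ by substituting $F^*_{rm}$ for $F_{rm}$ in $\cR$ and $\cR_1$, respectively. Let $\xi_n=\min_{\bw}\cR^*(\bw)$. The informative set $\mathcal S$ consists of the candidates for which $h\le C\delta_n$. Let $\underline h_n$ be the minimum of $h$ over weights supported outside $\mathcal S$.
\begin{enumerate}[({A}1)]\setcounter{enumi}{3}
\item $h(\bw)^2/N=(1+o_P(1))\,\cR^*(\bw)/|\cG|$, uniformly in $\bw$.
\end{enumerate}
For bounded $M$, (A3) follows from conditions (C2) and (C3) of \citet{QZ}, and (A4) is their (C5). Define
\[
\Gamma_n=\delta_n^2+\delta_n\sqrt K=n^2\psi+n\sqrt{K\psi}.
\]

\begin{thm}\label{t3}
Assume (A2) and (A3). If $\mathcal S$ is nonempty, then $\|\hw_{\mathcal S^c}\|_1=O_P(\Gamma_n^{1/2}/\underline h_n)$. If (A4) holds and $\xi_n\gg\Gamma_n$, then $\cR(\hw)/\xi_n\to1$ in probability.
\end{thm}

\begin{rem}
For $K=O(n^2\psi)$, this confirms the convergence statements in Theorems 1 and 3 of \citet{QZ} under (A2). It also removes the factor $RM|\log(\xi_n/n^2)|$ from \eqref{C4}. Their default choice $K=10$ lies in this range.
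\end{rem}

For larger $K$, the additional term is necessary.

\begin{thm}\label{t4}
Fix $\pi<1$ and let $\log n\ll\delta_n^2\ll h_n^2\ll\delta_n\sqrt K$. There are examples satisfying (A2)--(A4), with two identically distributed Gaussian layers and $M\le5$, of each of the following kinds.
\begin{enumerate}[(i)]
\item $\mathcal S$ is nonempty and $\underline h_n\asymp h_n$, but $\|\hw_{\mathcal S^c}\|_1\to1$ in probability.
\item For any prescribed $x_n$ with $\delta_n^2\ll x_n\ll h_n^2$, we have $\xi_n\asymp x_n$ but $\cR(\hw)\asymp h_n^2$.
\end{enumerate}
If also $h_n^2\ll\delta_n\sqrt n$, one can take $M=2$, with both candidates constrained maximum likelihood estimators in a latent space model.
\end{thm}

\begin{rem}
The examples satisfy (C1)--(C3) of \citet{QZ} with failure probability $\phi=n^{-3}$, and example (ii) satisfies their (C5). Hence their Theorem 1 can fail once $K\gg n^2\psi\gg\log n$. Their Theorem 3 can fail if in addition $K\gg n^2\psi\log^2n$, since $x_n$ may then be chosen to satisfy \eqref{C4}. For instance, take $K\ge n$, $\delta_n^2=n^{0.02}$, $x_n=n^{0.03}$ and $h_n^2=n^{1/2}$. With maximum likelihood candidates, the risk ratio is then of order $n^{0.47}$. For $\psi=1/n$, the sufficient condition is $\xi_n\gg n$ with ten folds, whereas a black-box guarantee for leave-one-edge-out needs the order $n^{3/2}$.
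\end{rem}

\section{Discussion and Conclusions}\label{disc}
The number of folds limits the accuracy of edge cross-validation. For black-box candidates its cost is $n\sqrt{K\psi}$. For the exact two-block fit, taking $K\gg n$ removes the protection against overfitting altogether.

Theorems \ref{t1} and \ref{t2} concern a global optimizer with discrete labels, in a dense network with known baseline. They make no claim about spectral methods or gradient descent with continuous latent positions. Outside the range $h_n^2\ll\delta_n\sqrt n$, Theorem \ref{t4} uses deliberately oscillating estimators. It would be useful to describe the window $K\asymp n$, and to extend Theorem \ref{t1} to sparse networks and to the splitting of true communities.

\appendix
\section{Supplementary Material: Proofs}
In Sections \ref{prelim}--\ref{folds} we assume (A1) and condition on the tie-breaking order. Constants $c,C>0$ depend only on $\pi$ and the error law unless indicated, and $n$ is large.

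\subsection{Preliminaries}\label{prelim}
Put $g_e=\epsilon_e\one\{e\in\cG_1\}$. These variables are independent and identically distributed. Rank the labelings by $\ip g\tau$ and then by the tie-breaking order, so that $\sigma=\sigma(g)$ ranks first. Set
\[
G=\ip g\sigma,\qquad y_e=g_e\sigma_e,\qquad d_i=\sum_{j\ne i}y_{ij}.
\]
For $S\subset[n]$, let $\sigma^S$ be $\sigma$ with the labels in $S$ reversed, and let $\partial S$ be the set of pairs with exactly one end in $S$. Then $\ip g{\sigma-\sigma^S}=2\cut(S)$, where
\begin{equation}\label{cut}
0\le\cut(S)=\sum_{e\in\partial S}y_e=\sum_{i\in S}d_i-2\sum_{e\subset S}y_e .
\end{equation}
In particular, $d_i\ge0$.

\paragraph{A typical event.}
Let $\ell(u)=1+\log(n/u)$. For suitable constants, the following event $\cT$ has probability at least $1-n^{-20}$.
\begin{enumerate}[(T1)]
\item For every $u$, every $u\times u$ principal submatrix of $(g_{ij})$ has operator norm at most $C\sqrt{u\ell(u)}$.
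\item Between any disjoint sets $U_1,U_2$ of size at least $\sqrt n/3$, at least $c_0|U_1||U_2|$ pairs have $|g_e|\ge c_0$.
\end{enumerate}
Indeed, a fixed submatrix has norm above $C(\sqrt u+t)$ with probability at most $4\exp(-t^2)$ \citep[Corollary 4.4.8]{V}. Take $t^2=30u\ell(u)$, and use $\binom nu\le\exp(u\ell(u))$ and $u\ell(u)\ge\log n$. Property (T2) follows from Chernoff's inequality and a union bound.

On $\cT$ we have $\max_e|g_e|\le C\sqrt{\log n}$, $\max_i\sum_jg_{ij}^2\le Cn$ and $\max_\tau|\ip g\tau|\le Cn^{3/2}$. By the Cauchy--Schwarz inequality, $\cT^c$ contributes $o(1)$ to the expectations in which it is discarded below.

We also use a maximal inequality. Suppose that a family of arrays $\varphi=(\varphi_e(g_e))_e$ takes at most $\exp(Cn)$ values for each $g$. Symmetrization and the sub-Gaussian bound for a finite maximum give
\begin{equation}\label{max}
\Big\|\sup_\varphi\Big|\sum_e(\varphi_e-\E\varphi_e)\Big|\Big\|_{L^2}\le C\sqrt n\,\Big\|\sup_\varphi\|\varphi\|\Big\|_{L^2}.
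\end{equation}

\paragraph{Reflections.}
Let $g^e$ be $g$ with coordinate $e$ \emph{reflected}. In the symmetric case, $g_e$ is replaced by $-g_e$ and we put $\gamma=1$. In the Bernoulli case, an observed $A_e$ is replaced by $1-A_e$ and we put $\gamma=\min(\mu,1-\mu)/\max(\mu,1-\mu)$. Zero coordinates are unchanged.

Let $a_e=|g_e-(g^e)_e|$ and $q_e=(1+\gamma)|g_e|/a_e$, with $q_e=1$ if $g_e=0$. One checks directly that reflection preserves $a_e$ and the measures $|g_e|\,d\PP$ and $q_e\,d\PP$, also conditionally on $\cG_1$. Moreover,
\begin{equation}\label{refl}
|g_e|\le a_e\le C|g_e|,\qquad \gamma\le q_e\le1,\qquad q_e\{(g^e)_e-g_e\}=-(1+\gamma)g_e .
\end{equation}

Call $e$ \emph{pivotal}, and denote this event by $P_e$, if $\sigma(g^e)\ne\sigma(g)$. Reflection changes $\ip g\tau$ by $-a_e\operatorname{sign}(g_e)\tau_e$. Hence a pivotal pair has $y_e>0$ and $\sigma(g^e)=\sigma^{S_e}$, for a set $S_e$ with
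\[
e\in\partial S_e,\qquad |S_e|\le n/2,\qquad \cut(S_e)\le a_e.
\]
The event $P_e^c$ is invariant under reflection, and on it reflection reverses the sign of $y_e$. For any bounded weight $v_e(g)$, invariance of $|g_e|\,d\PP$ therefore gives
\begin{equation}\label{sum}
\E[y_ev_e;P_e]=\E[y_ev_e]-\tfrac12\E[y_e\{v_e(g)-v_e(g^e)\};P_e^c].
\end{equation}
This is a weighted Margulis--Russo identity. With $v_e=1$, it shows that $\Pi=\sum_ey_e\one_{P_e}$ satisfies $\E\Pi=\E G\le Cn^{3/2}$.

\subsection{Small Relabelings}
The first lemma is a weak form of the pseudogap predicted by \citet{PP}. Its sampling argument follows the idea of \citet{BS} for one-sided discrepancy.

\begin{lem}\label{weak}
On $\cT$, we have $\#\{i:d_i\le\varepsilon\sqrt n\}\le C\varepsilon^{3/2}n$ for all $\varepsilon\ge n^{-1/3}$. In particular, $G\asymp n^{3/2}$.
\end{lem}
\begin{proof}
Let $U$ be the set in question and $u=|U|$. We may assume $u\ge\sqrt n$. For $x\in[0,1]^U$, put $Q(x)=\sum_{\{i,j\}\subset U}y_{ij}x_ix_j$. Averaging \eqref{cut} over a random set with independent inclusion probabilities $x_i$ gives
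\begin{equation}\label{frac}
2Q(x)\le\varepsilon\sqrt n\sum_ix_i .
\end{equation}
Split $U$ into $U_1,U_2$ of sizes at least $u/3$, and let $p=c_1/\ell(u)$ for a small constant $c_1$. Keeping $g$ fixed, draw independent $x_j\sim\text{Bernoulli}(p)$ for $j\in U_2$. For $i\in U_1$, set
\[
Z_i=\sum_{j\in U_2}y_{ij}(x_j-p),\qquad x_i=p\one\{Z_i>0\}.
\]
Let $\bar x$ be $x$ with its $U_2$ coordinates replaced by $p$. Then $\E Q(x)=\E Q(\bar x)+p\sum_{i\in U_1}\E(Z_i)_+$. By (T1), $|Q(\bar x)|\le Cp^2u^{3/2}\sqrt{\ell(u)}$.

By (T2), at least $cu$ rows in $U_1$ have at least $cu$ entries in $U_2$ of magnitude at least $c_0$. For these rows, the Marcinkiewicz--Zygmund inequality gives
\[
\E(Z_i)_+=\tfrac12\E|Z_i|\ge c\,\E\Big(\sum_{j\in U_2}y_{ij}^2x_j\Big)^{1/2}\ge c\sqrt{pu},
\]
because $p\le1/2$ and $pu\to\infty$. Thus $\E Q(x)\ge(c-C\sqrt{c_1})(pu)^{3/2}$, while $\E\sum_ix_i\le pu$. For small $c_1$, \eqref{frac} yields $u/\ell(u)\le C\varepsilon^2n$. The first claim follows from $\ell(u)\le C(n/u)^{1/3}$. The second follows from $2G=\sum_id_i$, by taking $\varepsilon$ to be a small constant.
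\end{proof}

The next lemma is the main step. Let $\Pi_\kappa=\sum_ey_e\one\{P_e,\ |S_e|\le\kappa n\}$.

\begin{lem}\label{small}
For fixed $0<\kappa\le1/4$, $\limsup_nn^{-3/2}\E\Pi_\kappa\le C\kappa^{1/6}$.
\end{lem}
\begin{proof}
\emph{Step 1: pivotal pairs at nodes with small $d_i$.} Define
\[
\Lambda(\varepsilon)=\sum_{i:\,d_i\le\varepsilon\sqrt n}\ \sum_{j\ne i}y_{ij}\one_{P_{ij}}.
\]
We claim that
\begin{equation}\label{low}
\E\Lambda(\varepsilon)\le C\sqrt\varepsilon\,n^{3/2}\qquad(\varepsilon\ge n^{-1/3}).
\end{equation}
For $\varepsilon>1$, this follows from $\Lambda\le2\Pi$. Otherwise put $x=\varepsilon\sqrt n$, fix $i$, and apply \eqref{sum} to $e=\{i,j\}$ with $v_e=\min\{1,(2-d_i/x)_+\}$. On $P_e^c$, reflection changes $d_i$ by $a_e$, so
\[
|v_e(g)-v_e(g^e)|\le\frac{a_e}x\big(\one\{d_i(g)\le2x\}+\one\{d_i(g^e)\le2x\}\big).
\]
By invariance, the last term of \eqref{sum} is at most $Cx^{-1}\E[g_e^2;d_i\le2x]$ in absolute value. Also $\sum_jy_{ij}v_{ij}\le2x\one\{d_i\le2x\}$. Summing over $j$ and $i$ gives
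\[
\E\Lambda(\varepsilon)\le(2x+Cn/x)\,\E\#\{i:d_i\le2x\}+o(1).
\]
Lemma \ref{weak} now proves \eqref{low}.

\emph{Step 2: very small sets.} Let $s_0=\sqrt n/\log n$. Suppose that $e$ is pivotal with $|S_e|\le s_0$, and let $i$ be its end in $S_e$. Then
\[
0\le d_i(g^e)\le2\sum_{j\in S_e\setminus\{i\}}y_{ij}-d_i+a_e .
\]
On $\cT$, this forces $d_i\le C\sqrt{n/\log n}$. By \eqref{low}, such pairs contribute $o(n^{3/2})$ to $\E\Pi_\kappa$.

\emph{Step 3: the best remaining competitor.} Among sets with $s_0<|S|\le\kappa n$, let $S^*$ be the one for which $\sigma^S$ ranks highest, and put $s=|S^*|$. Let $I$ be the set of $a>0$ such that adding $2a$ to the score of $\sigma^{S^*}$ would make it outrank $\sigma$. This is an open or closed half-line with left end $\cut(S^*)$. The definitions give two facts.
\begin{enumerate}[(a)]
\item Every $e\in\partial S^*$ with $y_e>0$ and $a_e\in I$ is pivotal.
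\item Every pivotal $e$ with $s_0<|S_e|\le\kappa n$ has $a_e\in I$.
\end{enumerate}
For a deterministic half-line $J\subset(0,\infty)$, put $\rho(J)=\E[(g_e)_+;a_e\in J]$. By invariance, this also equals $\E[(g_e)_-;a_e\in J]$. For $n^{-1/4}\le\kappa'\le\kappa$, define
\[
V_{\kappa'}=\sup\Big|\sum_{i\in T,\,j\notin S}\big\{(g_{ij}\tau_{ij})_+\one\{a_{ij}\in J\}-\rho(J)\big\}\Big|.
\]
The supremum is over labelings $\tau$, half-lines $J$, and sets $T\subset S$ with $|S|\le\kappa'n$. For each $g$ there are at most $6^nn^2$ distinct uncentered arrays. Each has squared norm at most $\kappa'n\max_i\sum_jg_{ij}^2$. Thus \eqref{max} gives $\E V_{\kappa'}\le C\sqrt{\kappa'}\,n^{3/2}$.

Suppose that $\cT$ holds, $s\le\kappa'n$ and $\cut(S^*)\le s$. By \eqref{cut} and (T1), the average of $d_i$ over $S^*$ is at most $1+C\sqrt{s\ell(s)}\le C_1\kappa'^{1/3}\sqrt n$. At least half of $S^*$ therefore has $d_i\le2C_1\kappa'^{1/3}\sqrt n$. Taking these nodes as $T$ and using (a), we obtain
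\[
sn\rho(I)/4\le\Lambda(2C_1\kappa'^{1/3})+V_{\kappa'} .
\]
If instead $\cut(S^*)>s$, then $\rho(I)\le C\exp(-cs_0^2)$. Hence \eqref{low} gives
\begin{equation}\label{rho}
\E[s\rho(I);s\le\kappa'n]\le C\kappa'^{1/6}\sqrt n .
\end{equation}
Taking $\kappa'=\kappa$, the pivotal pairs in $\partial S^*$ with $a_e\in I$ contribute at most $\E[sn\rho(I)+V_\kappa]\le C\kappa^{1/6}n^{3/2}$. Using also $\kappa'=n^{-1/4}$ in \eqref{rho}, we get
\begin{equation}\label{rho0}
\E\rho(I)\le\frac{\E[s\rho(I);s\le n^{3/4}]}{s_0}+\frac{\E[s\rho(I)]}{n^{3/4}}\longrightarrow0 .
\end{equation}

\emph{Step 4: all other competitors.} By (b), it remains to bound $\sum_e\E[y_ev_e;P_e]$ for $v_e=\one\{e\notin\partial S^*,\ a_e\in I\}$.

Suppose that $y_e<0$ and $v_e(g)=1$. Reflection then preserves $\sigma$, increases $\cut(S)$ when $e\in\partial S$, and leaves the other cuts unchanged. It therefore preserves $S^*$ and $I$, so $v_e(g^e)=1$. Applying this observation to $g$ or to $g^e$ shows that $y_e\{v_e(g)-v_e(g^e)\}\ge0$ on $P_e^c$. Since $\sigma_e\one\{e\notin\partial S^*\}=(\sigma_e+\sigma^{S^*}_e)/2$, identity \eqref{sum} gives
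\[
\sum_e\E[y_ev_e;P_e]\le\E W(I),\qquad W(J)=\max_\tau\Big|\sum_eg_e\tau_e\one\{a_e\in J\}\Big| .
\]
For fixed $J$ and $\tau$, the summands are centered.

For $t>0$, let $J_t$ be the union of the half-lines with $\rho(J)\le t$. Then $\rho(J_t)\le t$, and Cauchy--Schwarz gives $\E[g_e^2;a_e\in J_t]\le C\sqrt t$. By \eqref{max}, $\sup_{J\subset J_t}W(J)$ has $L^2$ norm at most $Ct^{1/4}n^{3/2}$, and $\sup_JW(J)$ has $L^2$ norm at most $Cn^{3/2}$. Therefore
\[
\E W(I)\le Cn^{3/2}\big\{t^{1/4}+\PP(\rho(I)>t)^{1/2}\big\}.
\]
Using \eqref{rho0} and then letting $t\downarrow0$ shows that $\E W(I)=o(n^{3/2})$.
\end{proof}

\subsection{Large Relabelings}
Fix $0<\kappa\le1/4$. Let $G_2$ be the maximum of $\ip g{\tau+\tau'}$ over pairs of labelings that differ at more than $\kappa n$ nodes under either choice of global sign. Put $f=2G-G_2\ge0$. Then $|f(g^e)-f(g)|\le4a_e$, and
\begin{equation}\label{far}
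e\text{ pivotal and }|S_e|>\kappa n\quad\Longrightarrow\quad f(g)\le2a_e .
\end{equation}
The following lemma is an analogue, for our objective, of the rigidity theorem of \citet{HSZ}.

\begin{lem}\label{gap}
For $x\ge1$, $\PP(f\le x)\le C_\kappa x/\sqrt n$.
\end{lem}
\begin{proof}
Write $\nabla_e\Phi=\Phi(g^e)-\Phi(g)$ and $\mathcal L\Phi=\sum_eq_e\nabla_e\Phi$. Invariance gives $\E\mathcal L\Phi=0$. If $\Phi$ is a maximum of linear forms, then \eqref{refl} gives $\mathcal L\Phi\ge-(1+\gamma)\Phi$, and hence $\E|\mathcal L\Phi|\le4\E|\Phi|$. Applied to $G$ and $G_2$, this yields $\E|\mathcal Lf|\le Cn^{3/2}$. With $\bar f=\min(f,x)$, invariance also gives
\begin{equation}\label{dir}
\E\sum_eq_e\nabla_e\bar f\,\nabla_ef=-2\E[\bar f\mathcal Lf]\le Cxn^{3/2}.
\end{equation}
Every summand on the left is nonnegative.

Let $(\tau,\tau')$ attain $G_2$. The set $H=\{e:\tau_e\ne\tau'_e\}$ is complete bipartite, with both sides larger than $\kappa n$. On $\cT$ we have $\sum_H|y_e|\ge c\kappa n^2$ and $|\sum_Hy_e|\le Cn^{3/2}$. Thus $\sum_H(y_e)_+\ge2c_\kappa n^2$ for some $c_\kappa>0$.

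If also $\Pi\le c_\kappa n^2$, the nonpivotal pairs in $H$ with $y_e>0$ satisfy $\sum y_e\ge c_\kappa n^2$, and so $\sum y_e^2\ge c_\kappa^2n^2$. For each of them, $\nabla_eG=-a_e$ and $\nabla_eG_2\ge0$. If moreover $f\le x$, then $\nabla_e\bar f=\nabla_ef\le-2y_e$, so the sum in \eqref{dir} is at least $4\gamma c_\kappa^2n^2$. The lemma follows from \eqref{dir} and $\PP(\Pi>c_\kappa n^2)\le C_\kappa/\sqrt n$.
\end{proof}

\subsection{From Single Pairs to Folds}\label{folds}
For $B\subset\cG$, let $g_B$ be $g$ with the coordinates outside $B$ set to zero. Put
\[
X_k=\ip{g_{B_k}}{\sigma(g-g_{B_k})},\qquad X=\sum_kX_k .
\]
We allow unequal folds here, for later use.

\begin{prop}\label{collapse}
Suppose that $\cG_1$ and its partition are independent of the errors, and that the partition is uniform given $\cG_1$ and the fold sizes. Suppose also that $\PP(\max_km_k\le\bar m)\to1$ for a deterministic $\bar m\ll n$. Then $X=G-o_P(n^{3/2})$.
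\end{prop}
\begin{proof}
We have $G-X=\sum_kC(B_k)$, where
\[
C(B)=\ip{g_B}{\sigma(g)-\sigma(g-g_B)}\ge0
\]
by optimality of the two labelings. Condition on $\cG_1$ and the fold sizes, with $N\ge\pi n^2/4$ and $\max_km_k\le\bar m$. Write $\E'$ and $\PP'$ for the conditional law, and fix a fold size $m\ge1$.

\emph{Step 1: a stationary chain.} Draw $e_1,\dots,e_m$ independently and uniformly from $\cG_1$. Start at $z_0=g$. Obtain $z_l$ from $z_{l-1}$ by reflecting $e_l$ with probability $q_{e_l}(z_{l-1})$. This chain is stationary and reversible, with transition operator $\mathsf P=\mathrm{Id}+\mathcal L/N$. By \eqref{refl}, the conditional mean of $z_l-z_{l-1}$ given the past is $-(1+\gamma)z_{l-1}/N$. Put
\[
\Psi_l=\ip{z_l}{\sigma(z_l)-\sigma(g)}\ge0 .
\]
The $e_l$ are distinct with probability at least $1-m^2/N\ge1/2$. In that case they form a uniform $m$-set $B$, independent of $g$, and the mean of $z_m$ given $g$ and $(e_l)$ is $g-(1+\gamma)g_B$. The corresponding conditional mean of $\Psi_m$ is at least
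\[
\ip{g-(1+\gamma)g_B}{\sigma(g-g_B)-\sigma(g)}\ge\gamma C(B).
\]
Fix $\eta>0$ and let $\mathcal E=\{f(g)>\eta\sqrt n\}$. For a fold $B_k$ of size $m$, we conclude that
\begin{equation}\label{link}
\E'[C(B_k);\mathcal E]\le(2/\gamma)\,\E'[\Psi_m;\mathcal E].
\end{equation}

\emph{Step 2: fluctuations along the chain.} If $|\nabla_e\Phi|\le4a_e$ for all $e$, then
\begin{equation}\label{LZ}
\Big\|\max_{l\le m}|\Phi(z_l)-\Phi(z_0)|\Big\|_{L^4(\PP')}\le C\sqrt m .
\end{equation}
To see this, we use the decomposition of \citet{LZ}. The variables $\Phi(z_l)-\mathsf P\Phi(z_{l-1})$ are forward martingale differences, and the variables $\Phi(z_{l-1})-\mathsf P\Phi(z_l)$ are backward martingale differences. Both have bounded $L^4$ norm. Their difference is the increment of $\Phi+\mathsf P\Phi$ at step $l$. Moreover, $|\mathsf P\Phi-\Phi|\le4N^{-1}\sum_ea_e$, and this bound is constant along the chain. The inequalities of Burkholder and Doob now give \eqref{LZ}.

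Next, $\Psi_m=G(z_m)-G(z_0)-\ip{z_m-z_0}{\sigma(g)}$. The inner product is a martingale with $L^2$-bounded increments, plus $m$ drift terms of $L^2$ norm at most $Cn^{3/2}/N$ each. Since $m\le n$, this and \eqref{LZ} give $\E'\Psi_m^2\le Cm$.

Let $\theta$ be the first step that reflects a pivotal pair with $|S_e|>\kappa n$, and let $\mathcal B=\mathcal E\cap\{\theta\le m\}$. On $\mathcal B$, \eqref{far} implies
\[
\eta\sqrt n\le\max_{l\le m}|f(z_l)-f(z_0)|+2\max_{l\le m}a_{e_l}.
\]
The right side has $L^4$ norm at most $C\sqrt m$. Hence $\PP'(\mathcal B)\le Cm^2/(\eta^4n^2)$.

\emph{Step 3: accumulated gain.} Write
\[
\Psi_l-\Psi_{l-1}=\chi_l+\ip{z_l-z_{l-1}}{\sigma(z_{l-1})-\sigma(g)},\qquad
\chi_l=\ip{z_l}{\sigma(z_l)-\sigma(z_{l-1})}.
\]
The second term has conditional mean $-(1+\gamma)\Psi_{l-1}/N\le0$. The first lies in $[0,2a_{e_l}]$ and vanishes unless a pivotal pair is reflected. Stopping at $\theta$ and using stationarity, we obtain
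\[
\E'[\Psi_m;\mathcal E\setminus\mathcal B]\le\E'[\Psi_{m\wedge\theta};\mathcal E]\le\frac{Cm}N\E'\Pi_\kappa+\E'[\chi_\theta;\mathcal B].
\]
Both $\max_{l\le m}\chi_l$ and $\Psi_m$ have $L^2$ norm at most $C\sqrt m$. By Cauchy--Schwarz,
\[
\E'[\Psi_m;\mathcal E]\le\frac{Cm}N\E'\Pi_\kappa+\frac{Cm^{3/2}}{\eta^2n}.
\]
Insert this in \eqref{link} and sum over the folds, whose sizes total $N$:
\[
\E'[G-X;\mathcal E]\le C\E'\Pi_\kappa+C\eta^{-2}n^{3/2}\sqrt{\bar m/n}.
\]
Lemmas \ref{small} and \ref{gap} and Markov's inequality now give, for every $t>0$,
\[
\limsup_n\PP(G-X>tn^{3/2})\le C\kappa^{1/6}/t+C_\kappa\eta .
\]
Let $\eta\downarrow0$ and then $\kappa\downarrow0$. All bounds are uniform in the tie-breaking order.
\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}
Subtract $\mu$ from all data and predictions.

\begin{proof}[Proof of Theorem \ref{t1}]
Lemma \ref{weak} gives $D=G^2/N\asymp n$. The fit without fold $k$ has coefficient $\widehat\lambda_k=G(g-g_{B_k})/(N-m_k)$. A sub-Gaussian union bound over the labelings and the nonempty folds gives
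\begin{equation}\label{coef}
\max_k|G(g-g_{B_k})-G|\le\max_{k,\tau}|\ip{g_{B_k}}\tau|=O_P\Big(\sqrt{n\max_km_k}\Big).
\end{equation}
Hence $\max_k|\widehat\lambda_k-\widehat\lambda|=O_P((nK)^{-1/2})$.

The errors in $B_k$ are independent of the fit without $B_k$. Thus $\E'X_k^2\le Cm_k$, and $\sum_k|X_k|=O_P(n\sqrt K)$. The validation vector $\widetilde F$ therefore satisfies
\begin{equation}\label{exp}
\|\widetilde F\|^2=(1+o_P(1))D,\qquad
\ip g{\widetilde F}=\sum_k\widehat\lambda_kX_k=DX/G+O_P(\sqrt n).
\end{equation}
It follows that $(CV_F-CV_0)/D=1-2X/G+o_P(1)$. If $K\ll n$, then $X/G=O_P(\sqrt{K/n})\to0$. If $K\gg n$, Proposition \ref{collapse} applies with $\bar m=n^2/K$ and gives $X/G\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Condition on the auxiliary predictions, the observed set and the folds. Let $\mathsf Q$ be the projection of $\mathbb R^{\cG_1}$ onto the span of the auxiliary predictions. Then $\|\mathsf Qg\|^2=O_P(L)=o_P(n)$.

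For any labeling $\tau$, multiply each $\epsilon_e$ by $\tau_e$ and transport the tie-breaking order accordingly. This preserves the joint law, and it multiplies $F_e$ and $\widetilde F_e$ by $\tau_e$. For a uniform $\tau$, the variables $\tau_e$ are orthonormal, so every unit vector $u$ satisfies
\[
\E_\tau\Big(\sum_e\tau_e\widetilde F_eu_e\Big)^2\le\max_k\widehat\lambda_k^2 .
\]
Consequently $\|\mathsf Q\widetilde F\|^2=O_P(L/n)$. The same bound holds for the projection of $F$ onto the auxiliary span, whether taken on $\cG_1$ or on $\cG$.

Let $t$ be the weight of the two-block fit, and let $b\in\mathbb R^{\cG_1}$ be the weighted sum of the auxiliary predictions. By \eqref{exp}, uniformly in $\bw$,
\begin{align*}
CV(\bw)-CV_0&=D(t^2-2tX/G)+\|b\|^2+o_P(n+\|b\|^2),\\
\cR_1(\bw)&=Dt^2+\|b\|^2+o_P(n+\|b\|^2).
\end{align*}
If $X/G\to0$, the two expansions agree, which proves (i). If $X/G\to1$, comparing $\hw$ with the choice $t=1$, $b=0$ gives $D(1-\widehat t\,)^2+\|\widehat b\|^2=o_P(n)$. Thus $\widehat t\to1$. Projecting the final prediction off the auxiliary span in $\mathbb R^{\cG}$ gives $\cR(\hw)\ge\widehat t^{\,2}(\|F\|^2-o_P(1))$, which proves (ii).
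\end{proof}

\subsection{Proof of Theorem \ref{t3}}
Vectors in this proof are restricted to $\cG_1$ unless stated otherwise. Put $\Delta_{rm}=\widetilde F_{rm}-F^*_{rm}$. For $r\ge2$, (A3) bounds all $\|\Delta_{rm}\|$ by $C\delta_n$.

For $r=1$, condition on the fold sizes, the training set $\cG_1\setminus B_k$ and its fit. Then $B_k$ is a uniform $m_k$-subset of the remaining pairs of $\cG$. If the fit is within $C\delta_n$ of $F^*_{1m}$ on $\cG$, its expected squared deviation on $B_k$ is at most $C^2\delta_n^2m_k/(|\cG|-N)$. Summing over $k$ and using $\pi<1$ gives $\|\Delta_{1m}\|=O_P(\delta_n)$.

Let $\zeta_k$ be the component of $\epsilon_{B_k}$ in the direction of $(\Delta_{1m})_{B_k}$. By independence, $\E\zeta_k^2\le C$. Therefore
\[
|\ip\epsilon{\Delta_{1m}}|\le\|\Delta_{1m}\|\Big(\sum_k\zeta_k^2\Big)^{1/2}=O_P(\delta_n\sqrt K).
\]
The vectors $F^*_{rm}-\E A$, together with the $\Delta_{rm}$ for $r\ge2$, span a space of dimension at most $2RM$ that is independent of $\epsilon$. The projection of $\epsilon$ onto this space has norm $O_P(\sqrt{RM})=o_P(\delta_n)$. Expanding the square gives, uniformly in $\bw$,
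\[
CV(\bw)=\|\epsilon\|^2+h(\bw)^2+O_P(\delta_nh(\bw)+\Gamma_n).
\]
Hence $h(\hw)\le\min_{\bw}h(\bw)+O_P(\Gamma_n^{1/2})$.

If $\mathcal S$ is nonempty, then $\min h\le C\delta_n$ and $h(\hw)\ge\|\hw_{\mathcal S^c}\|_1\underline h_n-C\delta_n$. This proves the first claim. Under (A4) and $\xi_n\gg\Gamma_n$, we obtain $\cR^*(\hw)/\xi_n\to1$. The second claim follows because $|\cR^{1/2}-(\cR^*)^{1/2}|\le C\delta_n$ uniformly, with probability tending to one. \qed

\subsection{Proof of Theorem \ref{t4}}
Write $\delta=\delta_n$ and $h=h_n$. The assumptions imply $\delta^2\ll h^2\ll K\le n^2$.

\paragraph{The model.}
Fix a labeling $v$ whose two classes differ in size by at most one. Both layers have observation rate $\pi$, standard Gaussian errors and mean $\Theta_e=\alpha+\beta v_e$, where $\alpha=h/n$. Take $\beta=0$ for (i) and $\beta=\sqrt{x_n}/n$ for (ii).

The first candidate in each layer is the average of its training edges. This is the maximum likelihood constant fit, and its pseudo-true value is $\alpha$. By Gaussian tails and Hoeffding's inequality for sampling without replacement, each such average is within $C\delta/n$ of $\alpha$, except with probability $C\exp(-c\delta^2)\le n^{-3}$. The other candidates, specified below, are called \emph{small}. Their fits and validation vectors always have norm at most $\delta$, and their pseudo-true value is zero. Thus (A2) and (A3) hold.

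If $t$ is the total weight of the small candidates, the pseudo-true residual at $e$ is $t\alpha+\beta v_e$. The averages of $v_e$ over $\cG$, $\cG_1$ and $\cG\setminus\cG_1$ tend to zero. On each of these sets, the mean squared residual is therefore $(1+o_P(1))(t^2\alpha^2+\beta^2)$, uniformly in $t$. This proves (A4). It also shows that in (i) the constant fits are informative and $\underline h_n\asymp h$, and that in (ii) $\xi_n\asymp x_n$.

\paragraph{Reduction to a cross term.}
On $\cG_1$, every validation vector is within $O_P(h)$ of $\Theta$. The inner products of $\epsilon$ with $\Theta$ and with the auxiliary predictions are $O_P(h)$, by independence.

For the target's constant fit, put $E_k=\sum_{B_k}\epsilon_e$, $Y_k=\sum_{B_k}A_e$ and $Y=\sum_kY_k$. Its inner product with $\epsilon$ is
\[
Y\sum_k\frac{E_k}{N-m_k}-\sum_k\frac{E_kY_k}{N-m_k}=O_P(h).
\]
Here we used that $Y=O_P(nh)$, that the first sum is $O_P(1/n)$, and that $\E'|E_kY_k|\le m_k+2\alpha m_k^{3/2}$. Writing $Z_m=\ip\epsilon{\widetilde F_{1m}}$, we have, uniformly in $\bw$,
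\[
CV(\bw)=\sum_{e\in\cG_1}\epsilon_e^2-2\sum_{m\text{ small}}w_{1m}Z_m+O_P(h^2).
\]
It suffices to arrange that
\begin{equation}\label{goal}
\max_{m\text{ small}}Z_m/h^2\longrightarrow\infty\quad\text{in probability}.
\end{equation}
Indeed, comparison with the best small candidate then shows that the target's small candidates receive total weight tending to one. The final prediction has norm $o_P(h)$, so $\cR(\hw)=(1+o_P(1))\|\Theta\|^2\asymp h^2$. This gives both (i) and (ii).

\paragraph{Maximum likelihood candidates.}
Suppose that $h^2\ll\delta\sqrt{\min(K,n)}$. Choose an integer $n'\le n$ with $n'\ll K$ and $h^2\ll\delta\sqrt{n'}$. Then $\log n\ll\delta^2\ll h^2\ll n'$. Use one small candidate: the two-block fit on the first $n'$ nodes, with baseline zero and the constraint $0\le\lambda\le\delta/n'$. All other nodes have latent position zero.

First suppose that $\Theta=0$. By hypergeometric tail bounds, with probability tending to one, every fold meets the subnetwork in at most $C(n'^2/K+\log n)\ll n'$ pairs. Given these sizes and the observed pairs of the subnetwork, the induced partition is uniform. Proposition \ref{collapse} and Lemma \ref{weak}, applied to the subnetwork, give $X\asymp n'^{3/2}$. By \eqref{coef}, all unconstrained fold coefficients are of order $n'^{-1/2}\gg\delta/n'$. The constraint therefore binds in every fold, and with probability tending to one
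\begin{equation}\label{stat}
\ip A{\widetilde F_{12}}=(\delta/n')X\ge c\delta\sqrt{n'}.
\end{equation}

We now transfer \eqref{stat} to the actual mean. The law of this statistic is unchanged when $\Theta_e$ is replaced by $\Theta_e\tau_e$, for any labeling $\tau$. We may therefore mix over a uniform $\tau$ on the subnetwork. Given the observed set, the likelihood ratio of this mixture to the model with $\Theta=0$ has second moment
\[
\E_\tau\exp\Big(\sum_{e\in\cG_1,\,e\subset[n']}\Theta_e^2\tau_e\Big)
\le\E_\tau\exp\Big\{2\alpha^2\Big(\sum_{i\le n'}\tau_i\Big)^2\Big\}\le(1-4\alpha^2n')^{-1/2}\longrightarrow1 .
\]
The first inequality holds because $\Theta_e^2\le4\alpha^2$ and all mixed moments of the $\tau_e$ are nonnegative. The total variation distance thus tends to zero, and \eqref{stat} persists. Finally, $|\ip\Theta{\widetilde F_{12}}|\le Ch\delta\ll h^2$, which proves \eqref{goal}.

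\paragraph{The full range.}
Here we use a smooth variant of the parity and square-wave rules of \citet{KR} and \citet{NUW25}. Let $\omega=\sqrt K/n$ and $\mathrm i=\sqrt{-1}$. For $m=2,\dots,5$, candidate $m$ predicts the constant
\[
(\delta/n)\operatorname{Re}\{\mathrm i^m\exp(\mathrm i\omega Y')\},
\]
where $Y'$ is the sum of its training edges. Then
\[
\max_mZ_m\ge\frac{\delta|V|}{\sqrt2\,n},\qquad V=\sum_kE_k\exp(-\mathrm i\omega Y_k).
\]
Given the folds, the summands of $V$ are independent, with total variance at most $N$. The $k$th has mean
\[
-\mathrm i\omega m_k\exp(-\omega^2m_k/2)\exp\Big(-\mathrm i\omega\sum_{e\in B_k}\Theta_e\Big).
\]
We have $\omega^2m_k\le1$ and $\omega|\sum_{B_k}\Theta_e|\le2h/\sqrt K\to0$. Thus the conditional mean of $V$ has modulus at least $c\omega N\asymp n\sqrt K$. By Chebyshev's inequality, $\max_mZ_m\ge c\delta\sqrt K$ with probability tending to one. This proves \eqref{goal}. \qed

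\end{document}
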